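# Limits of ReCAB: Optimal Accuracy of Fixed-Node Log-Softmax Formulas for the Gumbel-Softmax Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kullback-Leibler divergence (KLD) between two Gumbel-softmax distributions on $n$ classes can be estimated by sampling, or replaced by the closed-form upper bound ReCAB of Oh, Um and Kang. Both methods combine shifted log-softmax terms whose shifts and weights do not depend on the logits. We determine how accurate a formula with $m$ such terms can be, in the worst case over logits and at a fixed temperature ratio. For $m$ polynomial in $n$, the least root-mean-square error is $\Theta(n/\sqrt m)$, even with correlated random shifts and signed weights. Independent sampling attains this order. The exponent $1/2$ persists for all subexponential $m$, and a randomized digital net improves it once $m$ is exponential in $n$. For deterministic upper bounds with polynomially many terms, the least gap is $n/\sqrt\mu$ up to powers of $\log\mu$, where $\mu=2+m/\log n$. Among upper bounds with nonnegative weights and $o(\log n)$ terms, ReCAB is asymptotically optimal, including its leading constant.

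## 1 Introduction

Continuous relaxations make it possible to train models with categorical latent variables by gradient descent. The standard one is the Gumbel-softmax, or Concrete, distribution [1, 2]. When it serves as both posterior and prior, the variational objective contains a KLD that is usually estimated from Gumbel samples.

Oh, Um and Kang [3] replaced this estimate by the relaxed categorical analytic bound (ReCAB). It costs one log-softmax evaluation and never underestimates the KLD, so it preserves the evidence lower bound. Their three-class plots show close agreement with the true divergence. Its worst-case gap, however, is proportional to the number of classes $n$.

A natural way to improve ReCAB is to use several log-softmax evaluations at carefully chosen shifts of the logits. This covers quadrature rules for the Gumbel noise, as well as antithetic, stratified and quasi-Monte Carlo sampling. There are reasons to expect a large gain. Quasi-Monte Carlo improves asymptotic rates in variational inference [4]. Moreover, the integrand here depends on a single linear combination of independent variables, and such functions often have low effective dimension [5].

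In this work, we determine the possible gain for formulas with $m$ terms whose shifts and weights are independent of the logits. We fix the temperature ratio and measure errors in the worst case over logits.

- **Randomized formulas (Theorem 1).** For $2m\le e^{n/20}$, the optimal error has order
$$\frac n{\sqrt m}\exp\left(-\Theta\Big(\frac{\log 2m}{\log(n/\log 2m)}\Big)\right).$$
With polynomially many terms, independent sampling is therefore optimal up to a constant. The lower bound also holds for the gradient of the formula.
- **Deterministic upper bounds (Theorem 2).** For polynomial $m$ we find the optimal gap up to logarithmic factors. A gap of one nat takes $n^{2+o(1)}$ terms.
- **Optimality of ReCAB (Theorem 3).** With nonnegative weights, $o(\log n)$ terms cannot remove any fixed fraction of ReCAB's gap. If $m/\log n\to\infty$, all but a vanishing fraction can be removed.

Section 2 defines the class of formulas. Section 3 derives a lower bound and a matching estimator, Section 4 states the resulting theorems, and Section 5 concludes. The supplementary material contains the remaining proofs.

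## 2 Preliminaries

We recall the expression for the KLD obtained in [3], and then describe the formulas to be compared with it.

### 2.1 Divergence of relaxed categorical variables

Let $n\ge3$. The posterior has class parameters $\alpha$ and temperature $\lambda$, and the prior has class parameters $a$ and temperature $l$. Put
$$r=l/\lambda,\qquad A_i=\log a_i-r\log\alpha_i,\qquad \operatorname{LSE}(x)=\log\sum_i e^{x_i}.$$
We call $A$ the logit vector. For any fixed prior, including the discriminative prior of [3], it ranges over $\mathbb R^n$ as $\alpha$ varies.

Let $g_i$ be independent standard Gumbel variables and set $\xi_i=-rg_i$. By [3, Supplement A.1], the KLD is
$$D(A)=d_{n,r}-\sum_iA_i+nF(A),\qquad F(A)=\mathbb E\operatorname{LSE}(A+\xi). \tag{1}$$
Here $d_{n,r}=-(n-1)\log r+n\big(\gamma r-\sum_{i<n}1/i\big)$, and $\gamma$ is Euler's constant.

Each $X_i=e^{\xi_i}$ is the $r$-th power of a unit exponential variable. Thus $\mathbb EX_i=\Gamma(1+r)$ and $\mathbb E\log X_i=-\gamma r$. With $w=\operatorname{softmax}(A)$,
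$$F(A)=\operatorname{LSE}(A)+\mathbb E\log\langle w,X\rangle. \tag{2}$$

ReCAB replaces the last term by its Jensen bound $\log\Gamma(1+r)$. By concavity, that term is at least $-\gamma r$, and it approaches this value as $w$ approaches a vertex. The worst-case gap of ReCAB is therefore exactly $nJ$, where
$$J=\log\Gamma(1+r)+\gamma r>0. \tag{3}$$
This is the difference of the two bounds in [3, Supplement A.2]. The last display there has a minus sign in place of the plus.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $r$ and may change between occurrences.

### 2.2 Log-softmax formulas

An *$m$-term formula* $\widehat D$ is obtained by replacing $F$ in (1) with
$$\widehat F(A)=\beta_0+\langle\beta,A\rangle+\sum_{j=1}^m c_j\operatorname{LSE}(A+b_j). \tag{4}$$
The nodes $b_j\in\mathbb R^n$, the weights $c_j\in\mathbb R$ and the affine part may depend on $n,m,r$, but not on $A$. Their sizes are unrestricted. In a *randomized* formula they have an arbitrary joint law, which again does not depend on $A$. We write $\|\cdot\|$ for the $L^2$ norm over this randomness.

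Every affine combination of the entries of $\text{log-softmax}(A+b_j)$, $j\le m$, is an $m$-term formula. ReCAB has $m=1$. The log-density ratio at a reparameterized sample is also a one-term formula, with node $-rg$ and a random constant. Hence the class contains every weighted average of $m$ such ratios in which the noise vectors and weights are chosen independently of the logits.

We study two quantities:
$$R(n,m)=\inf_{\widehat D\text{ randomized}}\ \sup_A\|\widehat D(A)-D(A)\|,$$
$$G(n,m)=\inf_{\substack{\widehat D\text{ deterministic}\\ \widehat D\ge D}}\ \sup_A\big(\widehat D(A)-D(A)\big).$$
Let $G^+(n,m)$ be the second infimum restricted to $c_j\ge0$. Then $R\le G\le G^+\le nJ$.

## 3 Optimal Log-Softmax Formulas

### 3.1 A rank lower bound

The difficulty is that large weights of opposite signs may cancel, so a term-by-term approximation of (4) gives no control. We instead use an exact linear transform that sends each term to a matrix of rank at most one, and sends $F$ to a multiple of the identity.

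In this subsection the $\xi_i$ may have any common integrable, nonconstant law, provided they are independent.

#### 3.1.1 Derivation of the bound

Fix a real even Schwartz function $\psi$ with $\psi(0)=1$ whose Fourier transform is nonnegative and supported in $[-1,1]$. Then $|\psi|\le1$, and $\psi(y)<1$ for $y\ne0$. A *test function of order $d\ge1$* is a product
$$f(b)=\prod_{i\in I}f_i(b_i-b_n),\qquad I\subseteq\{1,\dots,n-1\},\quad |I|=d,\quad f_i\in\{\psi,\psi^2\}.$$
For a randomized formula, let $\varepsilon$ be the smaller of its value error and its gradient error:
$$\varepsilon=\min\Big\{\sup_A\|\widehat F(A)-F(A)\|,\ \ \sup_A\max_i\|\partial_i\widehat F(A)-\partial_iF(A)\|\Big\}.$$

**Lemma 1.** *There is a constant $K\ge1$, depending only on $\psi$, such that every test function $f$ of order $d$ satisfies*
$$\Big\|\sum_jc_jf(b_j)-\mathbb Ef(\xi)\Big\|\le K^d\varepsilon .$$

The proof, in Supplement A.1, represents $f$ by signed mixtures of translates of LSE.

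Let $P=\lfloor(n-1)/2\rfloor$. For $i\le P$ and $S\subseteq\{1,\dots,P\}$, define
$$u_i(b)=\psi(b_{2i-1}-b_n)-\psi(b_{2i}-b_n),\qquad u_S=\prod_{i\in S}u_i .$$
Put $v=\mathbb Eu_1(\xi)^2$. If $x\ne x'$ lie in the support of the noise, then $u_1\neq0$ near $(\xi_1,\xi_2,\xi_n)=(x,x',x)$. Hence $0<v\le4$. Set $K_1=4K^2/v\ge1$.

**Proposition 2.** *If $k\ge1$ and $\binom Pk\ge2m$, then every randomized $m$-term formula has*
$$\varepsilon\ge\frac{K_1^{-k}}{2\sqrt m}.$$

*Proof.* Given $\xi_n$, the variables $u_i(\xi)$ are independent and centered, with a common variance $V(\xi_n)$. For $k$-element sets $S,S'$, it follows that
$$\mathbb E\,u_S(\xi)u_{S'}(\xi)=v_k\mathbf 1_{S=S'},\qquad v_k=\mathbb EV(\xi_n)^k\ge v^k .$$
Choose $N$ distinct $k$-element sets and form the $N\times N$ matrix
$$W_{SS'}=\frac1{v_k}\sum_{j=1}^mc_j\,u_S(b_j)u_{S'}(b_j).$$
The product $u_Su_{S'}$ is a signed sum of $4^k$ test functions of order at most $2k$. By construction and Lemma 1,
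$$\operatorname{rank}W\le m,\qquad \|W_{SS'}-\mathbf 1_{S=S'}\|\le K_1^k\varepsilon. \tag{5}$$
The matrix $\mathrm{Id}-W$ acts as the identity on $\ker W$, so its squared Frobenius norm is at least $N-m$. Taking expectations gives $N-m\le N^2K_1^{2k}\varepsilon^2$. Now take $N=2m$. ∎

#### 3.1.2 Comparison with earlier approaches

The closest earlier result is the gap estimate of [3], which concerns one formula. Chow [6] computed the Fisher information of the Concrete family, which describes the KLD near equality. We know of no earlier lower bound for the class (4).

Counting nodes through the rank of a moment matrix goes back at least to Rao's bound for orthogonal arrays [7]. Alon [8] developed approximate versions and applied them to almost independent sample spaces. Our last step follows that idea. Matrix inequalities also give quadrature lower bounds for spaces of analytic functions [9, 10], where the hard integrand may be chosen from the unit ball of a function space. Here only translates of LSE are available, and Lemma 1 supplies the missing reduction. Its proof uses the band-limited deconvolution familiar from density estimation [11].

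### 3.2 A matching estimator

We next show that a factor exponential in $k$ is unavoidable in Proposition 2. We use a digitally shifted net chosen by a Gilbert–Varshamov argument. This construction and its Walsh analysis are standard [12]. The additional ingredient is a decay estimate that is uniform in $n$ and in the logits.

Put $X(u)=(-\log u)^r$, and let $f_w(u)=\log\sum_iw_iX(u_i)$ on $(0,1)^n$. The last term of (2) is $\int f_w$.

Write $u_{i\ell}$ for the $\ell$-th binary digit of $u_i$. A *frequency* is a binary array $\nu=(\nu_{i\ell})$ with finitely many ones. The Walsh functions $(-1)^{\sum\nu_{i\ell}u_{i\ell}}$ form an orthonormal basis, and we denote the coefficients of $f$ by $\tilde f(\nu)$. The weight of a frequency is
$$|\nu|=\sum_i\max\{\ell:\nu_{i\ell}=1\},\qquad \max\emptyset=0 .$$
At most $2^k\binom{n+k}k$ frequencies have weight at most $k$.

**Lemma 3.** *There are $\rho>1$ and $C$, depending only on $r$, such that for every $n$ and every probability vector $w$,*
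$$\sum_{\nu\ne0}\rho^{|\nu|}\tilde f_w(\nu)^2\le C .$$

The proof is in Supplement A.2. In particular $\operatorname{Var}f_w\le C$, so independent sampling estimates $D$ with error at most $Cn/\sqrt m$.

> **Algorithm 1.** The inputs are $m$ and $k$. Let $p=\lfloor\log_2m\rfloor$.
>
> 1. Draw independent uniform $z_{i\ell}\in\mathbb F_2^p$, and put $Z(\nu)=\sum\nu_{i\ell}z_{i\ell}$. Condition on $Z(\nu)\ne0$ for all $0<|\nu|\le k$.
> 2. Draw independent uniform bits $\eta_{i\ell}$.
> 3. For $j\in\mathbb F_2^p$, let $u^{(j)}$ have digits $\langle z_{i\ell},j\rangle+\eta_{i\ell}$ modulo 2. Set $b_{ji}=\log X(u_i^{(j)})$.
> 4. Return $\widehat F(A)=2^{-p}\sum_j\operatorname{LSE}(A+b_j)$.

**Proposition 4.** *If $k=0$ or $2^k\binom{n+k}k\le m/4$, then Algorithm 1 is unbiased and*
$$\sup_A\|\widehat F(A)-F(A)\|^2\le C\rho^{-k}/m .$$

*Proof.* Before conditioning, $\Pr(Z(\nu)=0)=2^{-p}$ for each $\nu\ne0$. By a union bound, the conditioning event has probability at least $1/2$. After conditioning, therefore, $\Pr(Z(\nu)=0)\le4/m$.

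Fix $z$ and regard $2^{-p}\sum_jf_w(u^{(j)})$ as a function of $\eta$. Its Walsh coefficients are $\tilde f_w(\nu)\mathbf 1_{Z(\nu)=0}$. It is thus unbiased, with variance $\sum_{\nu\ne0,\,Z(\nu)=0}\tilde f_w(\nu)^2$. The average of this variance over $z$ is at most $(4/m)\sum_{|\nu|>k}\tilde f_w(\nu)^2$. Lemma 3 finishes the proof. ∎

## 4 Results

### 4.1 Randomized formulas

Choosing $k$ in Propositions 2 and 4 gives matching bounds. The calculation is in Supplement A.3.

**Theorem 1.** *Fix $r>0$. Suppose $2\le2m\le e^{n/20}$, and put*
$$\kappa=\frac{\log2m}{\log(n/\log2m)} .$$
*Then*
$$c\,\frac n{\sqrt m}\,e^{-C\kappa}\ \le\ R(n,m)\ \le\ C\,\frac n{\sqrt m}\,e^{-c\kappa}.$$
*The same lower bound holds for $\sup_A\max_i\|\partial_i\widehat D-\partial_iD\|$, for every randomized $m$-term formula.*

*Moreover, for each $\theta>0$ there are $c',C'>0$, depending on $\theta$ and $r$, such that $R(n,m)\le C'n\,m^{-1/2-c'}$ for all $m\ge e^{\theta n}$.*

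If $m\le n^B$ with $B$ fixed, then $\kappa$ stays bounded as $n\to\infty$, so $R=\Theta(n/\sqrt m)$. If $m\to\infty$ and $\log m=o(n)$, then $\kappa=o(\log m)$, so $R=n\,m^{-1/2+o(1)}$. Exponentially many terms are thus necessary and sufficient to improve the Monte Carlo exponent.

### 4.2 Deterministic upper bounds

**Theorem 2.** *Fix $r>0$ and put $\mu=2+m/\log n$. For all $n\ge3$ and $m\ge1$,*
$$G(n,m)\le G^+(n,m)\le C\,\frac{n\,(\log\mu)^{(r+3)/2}}{\sqrt\mu}.$$
*For each $B>0$ there is $c_B>0$, also depending on $r$, such that for all sufficiently large $n$ and all $m\le n^B$,*
$$G(n,m)\ge\frac{c_B\,n}{\sqrt{\mu\log\mu}}.$$

A gap of $o(n)$ is therefore attainable exactly when $m/\log n\to\infty$, with or without negative weights. For a gap of one nat, $O(n^2\log^{r+4}n)$ terms suffice, and Theorem 1 shows that $\Omega(n^2)$ are necessary.

Below the logarithmic threshold, we can identify the leading constant for nonnegative weights.

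**Theorem 3.** *Fix $r>0$. If $n\to\infty$ and $1\le m=o(\log n)$, then*
$$G^+(n,m)=(1-o(1))\,n\big(\log\Gamma(1+r)+\gamma r\big).$$

By (3), the single term of ReCAB attains this value. Theorems 2 and 3 are proved in Supplement B.

### 4.3 Scope

The lower bounds concern the class (4) and the worst case over all logits. They do not cover nodes or weights adapted to the logits, general control variates, or rescaled terms such as $\operatorname{LSE}(2A)$. A particular trained model may also visit only logits at which the error is smaller.

Nor are they lower bounds on running time. The classical identity
$$\log x=\int_0^\infty(e^{-t}-e^{-tx})\,\frac{dt}t \tag{6}$$
turns (2) into an integral of a product of Laplace transforms (see [13]). Numerical methods based on that product lie outside (4).

## 5 Conclusion

We have placed ReCAB and reparameterized sampling in one class of fixed-node formulas and determined the worst-case accuracy of that class at a fixed temperature ratio. ReCAB is asymptotically the best upper bound with nonnegative weights and $o(\log n)$ terms. Independent sampling is optimal up to a constant for polynomial budgets, and its exponent can be improved only with exponentially many terms. We leave open the exact logarithmic factor in Theorem 2, and whether signed weights can lower the constant in Theorem 3.

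# Supplementary Material

## A Detailed Derivation of the Randomized Rate

### A.1 Proof of Lemma 1

Relabel $I$ as $\{1,\dots,d\}$. On $\mathbb R^d$, put
$$\Lambda(y)=\log\Big(1+\sum_ie^{y_i}\Big),\qquad \partial_\Sigma=\sum_i\partial_i,\qquad\partial_\Pi=\partial_1\cdots\partial_d .$$
Direct differentiation gives
$$\partial_\Sigma\partial_\Pi\Lambda=(-1)^{d-1}p_d,\qquad p_d(y)=\frac{d!\,\prod_ie^{y_i}}{(1+\sum_ie^{y_i})^{d+1}}. \tag{s.1}$$
Let $\zeta_0,\dots,\zeta_d$ be logarithms of independent unit exponential variables. Then $p_d$ is the density of $(\zeta_i-\zeta_0)_{i=1}^d$. Also $\mathbb Ee^{\mathrm i\tau\zeta_0}=\Gamma(1+\mathrm i\tau)$, which never vanishes.

**Removing the independent noise.** Write $f_i(y)=\int\hat f_i(\theta)e^{\mathrm i\theta y}d\theta$, where $\hat f_i$ is smooth and supported in $[-2,2]$. The function
$$f_i^\sharp(x)=\int\frac{\hat f_i(\theta)e^{-\mathrm i\theta x}}{\Gamma(1-\mathrm i\theta)}\,d\theta$$
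is Schwartz and satisfies $\mathbb Ef_i^\sharp(\zeta_i-y)=f_i(y)$. Only two such functions occur.

**Removing the common noise.** Fix a smooth cutoff $\omega$ that equals 1 on $[-1,1]$ and is supported in $[-2,2]$. Define a Schwartz function $\chi$ by
$$\int\chi(u)e^{\mathrm iu\tau}du=q(\tau):=\frac{\omega(\tau/2d)}{\Gamma(1+\mathrm i\tau)}.$$
By Stirling's formula, $1/\Gamma(1+\mathrm i\tau)$ and its derivative are $O(e^{2|\tau|})$. Cauchy–Schwarz and Plancherel then give
$$\|\chi\|_{L^1}\le C\big(\|q\|_{L^2}+\|q'\|_{L^2}\big)\le C^d .$$
The constants in this subsection depend only on $\psi$ and the fixed cutoff. Set
$$h(x)=\int\chi(u)\prod_if_i^\sharp(x_i-u)\,du,$$
which is a Schwartz function on $\mathbb R^d$. Writing $\tau=\sum_i\theta_i$, we obtain
$$\begin{aligned}\int p_d(x+y)h(x)\,dx&=\int\chi(u)\,\mathbb E\prod_if_i(y_i+\zeta_0+u)\,du\\&=\int\prod_i\hat f_i(\theta_i)\,e^{\mathrm i\langle\theta,y\rangle}\,\Gamma(1+\mathrm i\tau)q(\tau)\,d\theta=\prod_if_i(y_i).\end{aligned}\tag{s.2}$$
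The last equality holds because $|\tau|\le2d$ on the support of the integrand.

Replace $h$ by its real part, which preserves (s.2), and put $\sigma=\partial_\Sigma\partial_\Pi h$. Each factor $f_i^\sharp$ is differentiated at most twice. Hence, for a suitable $K$,
$$\|\sigma\|_{L^1}\le K^d,\qquad d\,\|\partial_\Pi h\|_{L^1}\le K^d. \tag{s.3}$$

**Applying the transform.** For $T\ge0$, let $A^T(x)\in\mathbb R^n$ have coordinates $x$ on $I$, coordinate $0$ at $n$, and $-T$ elsewhere. Define
$$\mathcal L_T\Phi=\int\Phi(A^T(x))\,\sigma(x)\,dx .$$
This functional annihilates affine functions, since $\sigma$ is a sum of derivatives of order at least two.

Fix $b$ and put $y_i=b_i-b_n$. As $T\to\infty$, the function $\operatorname{LSE}(A^T(x)+b)$ tends to $b_n+\Lambda(x+y)$. Its absolute value is at most $|x|_\infty+|b|_\infty+\log n$. Dominated convergence, $d+1$ integrations by parts, (s.1) and (s.2) give
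$$\mathcal L_T\operatorname{LSE}(\cdot+b)\to f(b).$$
The same domination allows us to average over $b=\xi$. For every realization of the formula, therefore,
$$\lim_{T\to\infty}\mathcal L_T(\widehat F-F)=\sum_jc_jf(b_j)-\mathbb Ef(\xi).$$
One integration by parts also gives
$$\mathcal L_T(\widehat F-F)=-\sum_{i\in I}\int(\partial_i\widehat F-\partial_iF)(A^T(x))\,\partial_\Pi h(x)\,dx .$$
Apply Minkowski's integral inequality and (s.3) to the definition of $\mathcal L_T$ and to this last expression. The result is $\|\mathcal L_T(\widehat F-F)\|\le K^d\varepsilon$. Fatou's lemma completes the proof. ∎

### A.2 Proof of Lemma 3

We first record that
$$\mathbb Ee^{-s\min(X_1,1)}\le(1+s)^{-c_*}\qquad(s\ge0) \tag{s.4}$$
for some $c_*=c_*(r)>0$. Indeed, the ratio of the negative logarithm of the left side to $\log(1+s)$ is continuous and positive on $(0,\infty)$. It has a positive limit at zero. Its lower limit at infinity is also positive, because the left side is at most $e^{-s}+\Gamma(1+1/r)s^{-1/r}$.

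**One coordinate.** Let $g_s(u)=e^{-sX(u)}$ and $\varphi(s)=\int g_s$. Let $a_\ell(s)$ be the sum of the squared Walsh coefficients of $g_s$ of weight $\ell$. Then $a_0(s)=\varphi(s)^2$. For $\ell\ge1$,
$$a_\ell(s)\le\|g_s-\Pi_{\ell-1}g_s\|_{L^2}^2,$$
where $\Pi_\ell$ averages over dyadic intervals of length $2^{-\ell}$.

A monotone function $g$ with values in $[0,M]$ satisfies $\|g-\Pi_\ell g\|_{L^2}^2\le M^22^{-\ell}$, since its oscillations on these intervals sum to at most $M$. Apply this to $\min(X,M)$ with $M=2^{\ell/4}$, and use $(X-M)_+\le X^2/M$. We get $\|X-\Pi_\ell X\|_{L^2}\le C2^{-\ell/4}$. Consequently,
$$\|g_s-\Pi_\ell g_s\|_{L^2}\le\|g_s-e^{-s\Pi_\ell X}\|_{L^2}\le Cs2^{-\ell/4}.$$
The estimate for monotone functions also applies to $g_s$ itself, with $M=1$. Together these give
$$a_\ell(s)\le C\min(1,s^2)\,2^{-\ell/2}\qquad(\ell\ge1).$$

Put $T_s(\rho)=\sum_{\ell\ge0}\rho^\ell a_\ell(s)$ and $\rho_0=2^{1/4}$. Summing the last bound yields
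$$T_s(\rho_0)-\varphi(s)^2\le C\min(1,s^2). \tag{s.5}$$
In particular, $T_s(\rho_0)\le1+Cs\le(1+s)^C$. By (s.4), $T_s(1)=\varphi(2s)\le(1+s)^{-c_*}$. For a sufficiently small $\theta>0$ and $\rho=\rho_0^\theta$, Hölder's inequality now gives
$$T_s(\rho)\le T_s(1)^{1-\theta}T_s(\rho_0)^\theta\le(1+s)^{-c_*/2}. \tag{s.6}$$

**All coordinates.** Define a seminorm by $|f|_\rho^2=\sum_{\nu\ne0}\rho^{|\nu|}\tilde f(\nu)^2$. For $H_t(u)=\prod_ig_{tw_i}(u_i)$, we have
$$|H_t|_\rho^2=\prod_iT_{tw_i}(\rho)-\prod_i\varphi(tw_i)^2 .$$
By (s.6) and $\prod_i(1+tw_i)\ge1+t$, this is at most $(1+t)^{-c_*/2}$. All factors lie in $[0,1]$, so telescoping and (s.5) also bound it by $Ct^2$.

By (6), $\tilde f_w(\nu)=-\int_0^\infty\tilde H_t(\nu)\,dt/t$ for $\nu\ne0$. Fubini's theorem applies because the integrand in (6) has constant sign in $t$ and $f_w$ is integrable. Minkowski's inequality gives
$$|f_w|_\rho\le\int_0^\infty\min\{Ct,(1+t)^{-c_*/4}\}\,\frac{dt}t\le C.\qquad∎$$

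### A.3 Proof of Theorem 1

Put $L=\log2m$ and $x=n/L\ge20$, so that $\kappa=L/\log x$. The hypothesis implies $n\ge14$, $P\ge n/3$ and $2\kappa\le\min(L,n/29)$.

**Lower bound.** Take $k=\lceil2\kappa\rceil$. Then $k\le n/9\le P/e$. Since $t\log(P/t)$ increases on $(0,P/e]$,
$$\log\binom Pk\ge k\log\frac Pk\ge2\kappa\log\frac P{2\kappa}\ge2\kappa\log\frac x3\ge\kappa\log x=L .$$
Proposition 2 applies. As $\widehat D-D=n(\widehat F-F)$, it gives both lower bounds.

**Upper bound.** Take $k=\lfloor\kappa/4\rfloor$. If $k=0$, Proposition 4 applies directly. Otherwise $L\ge4\log20$, and
$$\log\left(2^k\binom{n+k}k\right)\le k\log\frac{11n}k\le\frac\kappa4\log(44x\log x)\le\frac{3L}4\le\log\frac m4 .$$
Here we used $44x\log x\le x^3$ for $x\ge20$. Proposition 4 again applies.

**Exponential budgets.** Suppose $m\ge e^{\theta n}$, and put $\delta=\theta/2$. The binomial theorem gives
$$2^k\binom{n+k}k\le(2+2/\delta)^k(1+\delta)^n\le(2+2/\delta)^k\sqrt m .$$
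Proposition 4 therefore applies with some $k\ge c'\log m-C'$. This proves the last assertion. ∎

## B Tightness of Deterministic Bounds

### B.1 The lower bound in Theorem 2

We use the following result of Alon [8, Theorem 1.1]. There is an absolute $c_0>0$ with this property. Suppose a real $N\times N$ matrix has diagonal entries of absolute value at least $1/2$ and off-diagonal entries of absolute value at most $\eta$, where $1/(2\sqrt N)\le\eta<1/4$. Then its rank is at least
$$\frac{c_0\log N}{\eta^2\log(1/\eta)}.$$

Take $k=\lceil B\rceil+2$ and $N=\binom Pk$. Let $\eta=c_1(\mu\log\mu)^{-1/2}$, where $c_1<1/4$ is a small absolute constant. For large $n$ and $m\le n^B$, we have $N\ge n^{B+1}$, and $\eta$ lies in the permitted range.

Suppose a deterministic formula has $\sup|\widehat F-F|\le K_1^{-k}\eta$. By (5), Alon's theorem applies to $W$. Since $\log(1/\eta)\le(1+2\log(1/c_1))\log\mu$, it gives
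$$m\ge\frac{c_0\,\mu\log n}{c_1^2\,(1+2\log(1/c_1))}.$$
For small enough $c_1$, this contradicts $m<\mu\log n$. Hence $G(n,m)\ge nK_1^{-k}\eta$. ∎

### B.2 The upper bound in Theorem 2

If $\mu\le4$, ReCAB suffices. Assume $\mu>4$, so that $(\log n)/m\le2/\mu$. We truncate the noise and fix one sample of it. The PAC-Bayesian change-of-measure argument [14] then controls all logits at once.

**Truncation.** Put $\theta=\min(1,1/(2r))$ and $\delta=\mu^{-1/\theta}$. The inequality $\log(1+t)\le t^\theta/\theta$ and convexity of $t^{-\theta}$ give
$$0\le\mathbb E\log(\delta+\langle w,X\rangle)-\mathbb E\log\langle w,X\rangle\le\frac{\delta^\theta}\theta\,\mathbb EX_1^{-\theta}\le\frac C\mu .$$
By Cauchy–Schwarz, $\mathbb E(X_1-M)_+\le C\exp(-M^{1/r}/2)$. We can thus choose $M=(C\log\mu)^r\ge1$ so that this expectation is at most $\delta/\mu$. Let $Y_i=\min(X_i,M)$. Since $\log(\delta+t)$ is $1/\delta$-Lipschitz for $t\ge0$,
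$$\big|\mathbb E\log(\delta+\langle w,Y\rangle)-\mathbb E\log\langle w,X\rangle\big|\le C/\mu \tag{s.7}$$
for every probability vector $w$.

**Choice of the sample.** Take independent copies $Y^{(1)},\dots,Y^{(m)}$ of $Y$. For $z\in[0,M]^n$, let
$$\Delta(z)=\frac1m\sum_j\mathbf 1\{Y^{(j)}\le z\}-\Pr(Y\le z),$$
with coordinatewise inequalities. Hoeffding's inequality gives $\Pr(m\Delta(z)^2\ge t)\le2e^{-2t}$, so $\mathbb Ee^{m\Delta(z)^2}\le3$.

Let $\pi$ be the product measure under which each coordinate equals $M$ with probability $1-1/n$ and is otherwise uniform on $[0,M]$. By Fubini's theorem, we may fix a sample with $\int e^{m\Delta^2}d\pi\le3$. For every probability measure $Q$, Jensen's inequality and the variational formula for relative entropy give
$$m\Big(\int\Delta\,dQ\Big)^2\le \mathrm{KL}(Q\|\pi)+\log3. \tag{s.8}$$

**Laplace transforms.** For $s\in(0,\infty)^n$, put
$$\Phi(s)=\mathbb Ee^{-\langle s,Y\rangle},\qquad\Phi_m(s)=\frac1m\sum_je^{-\langle s,Y^{(j)}\rangle},\qquad H(s)=\sum_i\log(1+s_i).$$
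Let $Q_s$ be the law of $z_i=\min(E_i/s_i,M)$, where the $E_i$ are independent unit exponentials. For $y\in[0,M]^n$ we have $Q_s(z\ge y)=e^{-\langle s,y\rangle}$. Thus $\int\Delta\,dQ_s=\Phi_m(s)-\Phi(s)$.

In coordinate $i$, the density of $Q_s$ relative to $\pi$ is at most $(1-1/n)^{-1}$ at $M$. It is at most $nMs_i$ on $[0,M)$, a set of $Q_s$-mass at most $\min(1,Ms_i)$. This coordinate therefore contributes at most
$$\frac2n+\min(1,Ms_i)\log n+\log(1+Ms_i)\le\frac2n+3M\log n\,\log(1+s_i)$$
to the relative entropy. By (s.8),
$$|\Phi_m(s)-\Phi(s)|^2\le\frac{4+3MH(s)\log n}m .$$
For $H(s)\le H_*:=c_*^{-1}\log\mu$, it follows that $|\Phi_m(s)-\Phi(s)|\le\eta:=C\sqrt{M\log\mu/\mu}$, where we take $C\ge1$.

If $H(s)>H_*$, choose $t\in(0,1)$ with $H(ts)=H_*$. By (s.4), $\Phi(ts)\le1/\mu$. Monotonicity then places both $\Phi(s)$ and $\Phi_m(s)$ in $[0,1/\mu+\eta]$. Hence $|\Phi_m-\Phi|\le2\eta$ everywhere.

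**Resulting formula.** By (6),
$$\Big|\frac1m\sum_j\log(\delta+\langle w,Y^{(j)}\rangle)-\mathbb E\log(\delta+\langle w,Y\rangle)\Big|\le\int_0^\infty e^{-\delta t}\,|\Phi_m(tw)-\Phi(tw)|\,\frac{dt}t .$$
Both transforms lie in $[1-tM,1]$, so the range $t\le1/(M\mu)$ contributes at most $1/\mu$. The rest contributes at most $2\eta(1+\log(M\mu/\delta))\le C\eta\log\mu$.

Set $b_{ji}=\log(\delta+Y_i^{(j)})$. Together with (2) and (s.7), these estimates give
$$\sup_A\Big|\frac1m\sum_j\operatorname{LSE}(A+b_j)-F(A)\Big|\le C\mu^{-1/2}(\log\mu)^{(r+3)/2}.$$
Taking the right side as $\beta_0$ makes the formula an upper bound on $F$, with gap at most twice that amount. Multiplying by $n$ proves the claim. ∎

### B.3 Proof of Theorem 3

ReCAB gives $G^+\le nJ$. For the converse, consider a formula with $c_j\ge0$ and $0\le\widehat F-F\le\epsilon$, where we may assume $\epsilon\le J$.

**Normalization.** Evaluate at $tA$, divide by $t$, and let $t\to\infty$. This gives
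$$\langle\beta,A\rangle=\Big(1-\sum_jc_j\Big)\max_iA_i$$
for all $A$. Since the maximum is not linear, $\sum_jc_j=1$ and $\beta=0$. After subtracting a constant from the coordinates of each node and adjusting $\beta_0$, we may assume $b_{jn}=0$ for all $j$.

**Restriction to faces.** Let $I$ be a set of $q$ classes. Put $A_i=-\log q$ on $I$, and send the other logits to $-\infty$. The limiting error lies in $[0,\epsilon]$. Subtracting the average of the corresponding errors for the singletons in $I$, we obtain
$$|\widehat J(I)-J_q|\le\epsilon, \tag{s.9}$$
where
$$\widehat J(I)=\sum_jc_j\Big[\log\Big(\frac1q\sum_{i\in I}e^{b_{ji}}\Big)-\frac1q\sum_{i\in I}b_{ji}\Big],$$
$$J_q=\mathbb E\Big[\log\Big(\frac1q\sum_{i=1}^qX_i\Big)-\frac1q\sum_{i=1}^q\log X_i\Big].$$
Jensen's inequality gives $J_q\le J$. The last bracket is nonnegative and tends almost surely to $J$ as $q\to\infty$. By Fatou's lemma, $J_q\to J$.

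**Classes that the formula barely distinguishes.** For $i<n$,
$$\widehat J(\{i,n\})=\sum_jc_j\log\cosh(b_{ji}/2)\ge\frac12\sum_jc_j|b_{ji}|-\log2 .$$
By (s.9), the left side is at most $2J$. Hence all $n$ vectors $(c_jb_{ji})_{j\le m}$ lie in the $\ell_1$ ball of radius $Q=4J+2\log2$ in $\mathbb R^m$.

Fix $q$ and $\delta>0$. By the usual volume argument, this ball is covered by at most $(1+2Q/\delta)^m=n^{o(1)}$ balls of radius $\delta$. For large $n$, one of them contains the vectors of $q$ classes. Call this set $I$ and choose $i_0\in I$. Each bracket in $\widehat J(I)$ is at most $\max_{i\in I}b_{ji}-\min_{i\in I}b_{ji}$, so
$$\widehat J(I)\le\sum_{i\in I}\sum_jc_j|b_{ji}-b_{ji_0}|\le2q\delta .$$
Now (s.9) gives $\epsilon\ge J_q-2q\delta$. Letting $n\to\infty$, then $\delta\to0$, and finally $q\to\infty$ yields $\liminf G^+(n,m)/n\ge J$. ∎
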